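# Regularization-independent reduced bases for real-time inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural matrix operators (NEMO) solve a family of linear inverse problems, indexed by model parameters $m$, in one subspace fixed offline. The regularization parameter $\gamma$ is left free for online tuning, but the available bounds on the subspace error diverge as $\gamma\to0$. We ask whether one finite basis can be accurate for every $\gamma$ and all data. If the parameter-to-observable operator is analytic on a bounded, finite-dimensional parameter box, it can. Any basis with small forward error then has the same relative inverse error, up to a logarithmic factor, even where the operator loses rank. None of the three hypotheses can be dropped. For contaminant transport in a Gaussian wind, every snapshot basis has unbounded mean-square error once a Péclet number exceeds 2, and the exact averaged-Hessian basis fails beyond 3. For holomorphic maps of infinitely many parameters with smoothness $s$, the required dimension can grow like a power of $1/\gamma$, with sharp exponent $1/(2s-1)$. For general families, we show that adding random basis vectors restores accuracy when the square roots of the eigenvalues of the averaged resolution operator are summable. Both this condition and the resulting bound are sharp.

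## 1 Introduction

We study the accuracy of reduced bases for source inversion problems that must be solved repeatedly under changing physical conditions. The data $\mathbf d\in\mathbb R^d$ depend linearly on a source $q$ through a parameter-to-observable (p2o) operator $\mathcal F(m)$, which depends nonlinearly on model parameters $m$ such as a wind field. The NEMO method of Pham, O'Leary-Roseberry, Ghattas and Willcox [1] fixes a basis $\Phi_r$ for the source, learns the matrix $\mathcal F(m)\Phi_r$, and solves a small Tikhonov problem online. One of its advantages over a learned inverse map is that the regularization parameter $\gamma$ can be changed without retraining.

This raises a question about the basis, which cannot be changed without retraining. *Can one finite basis reproduce the solution of the full inverse problem at every regularization level, and does forward accuracy identify such a basis?* The consistency theorem of [1] compares two solutions in the same subspace, so it does not address this question.

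For a single operator, the leading Hessian eigenvectors give optimal low-rank approximations and do not depend on $\gamma$ [2, 3]. For families, the standard choice is the eigenbasis of an averaged Hessian [1, 4, 5, 6]. Its guarantees involve an eigenvalue tail divided by $\gamma$, so the certified dimension grows without bound as $\gamma\to0$. We determine when this growth is real. Our contributions are:

1. **A bound independent of $\gamma$** for analytic families on a box, with no assumption on rank or conditioning. It shows that the averaged-Hessian basis is nearly optimal there.
2. **A square-root rule** that enriches a basis with Gaussian random fields, with a matching lower bound.
3. **Sharp failure thresholds** for unbounded parameters, in a contaminant transport problem, and for infinitely many parameters, in the smooth setting of [1].

Section 2 defines the error and states the general theory. Section 3 treats the two failure mechanisms and compares with earlier work, and Section 4 concludes. Proofs are in the appendices.

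## 2 Methods

Section 2.1 reduces the question to an angle between subspaces. Section 2.2 treats analytic families, and Section 2.3 treats arbitrary ones.

### 2.1 Problem Definition

Let $\mathcal Q$ be a real separable Hilbert space, let $m\sim\mu$, and let $\mathcal F(m)\in\mathcal L(\mathcal Q,\mathbb R^d)$ be square integrable. Given a noise covariance $\Gamma\succ0$, put $G=\Gamma^{-1/2}\mathcal F(m)$ and $y=\Gamma^{-1/2}\mathbf d$. The inverse problem is to minimize

$$J(q)=\|Gq-y\|^2+\gamma\|q\|^2 .\tag{1}$$

Let $q^\star$ be the minimizer over $\mathcal Q$, and $q_V$ the minimizer over a finite-dimensional subspace $V$. Thus $q_V$ is the NEMO solution when the network is exact. Write $P$ for the orthogonal projection onto $V$, $P^\perp=I-P$, and

$$\mathcal H=G^*G,\qquad K=GG^*,\qquad K_V=GPG^* .$$

The averaged Hessian $\overline{\mathcal H}=\mathbb E\mathcal H$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its first $r$ eigenvectors span the goal-oriented subspace $V_r$ of [1].

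For a floor $\tau\ge0$ on the regularization, define the *uniform inversion error*

$$\omega_\tau(V,m)=\sup_{\gamma>\tau}\ \sup_{\mathbf d\ne0}\ \frac{J(q_V)-J(q^\star)}{J(q^\star)} .\tag{2}$$

Upper bounds on $\omega_\tau$ cover every rule for choosing $\gamma>\tau$ from the data. Lower bounds apply to every solver with output in $V$.

Let $R_\tau(m)=\mathcal H(\mathcal H+\tau I)^{-1}$ be the resolution operator. For $\tau=0$ it is the orthogonal projection onto the range of $\mathcal F(m)^*$. Set $\sigma_\tau(V,m)=\|P^\perp R_\tau P^\perp\|$.

**Proposition 2.1.**

(i) $\omega_\tau=\sigma_\tau/(1-\sigma_\tau)$. This is the least $\omega\ge0$ with $K+\tau I\preceq(1+\omega)(K_V+\tau I)$, or $\infty$ if there is none.

(ii) For all $\gamma>0$ and all data, $\|q_V-q^\star\|^2\le\omega_0\|q^\star\|^2$.

(iii) For $\gamma>\tau$, the posterior covariances satisfy
$$\gamma\,\|(\mathcal H+\gamma I)^{-1}-(P\mathcal HP+\gamma I)^{-1}\|\le\sqrt{\sigma_\tau}.$$

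(iv) Let $\Phi$ be an orthonormal basis of $V$, and let $\mathbf q^\ddagger$ be the solution computed with a learned matrix $\mathbf F_\theta$. Suppose $E=\Gamma^{-1/2}\mathbf F_\theta-G\Phi$ satisfies $EE^T\preceq\delta^2(K_V+\tau I)$ with $\delta\le\frac12$. Then $\gamma\|\Phi\mathbf q^\ddagger-q_V\|^2\le9\delta^2J(q_V)$ for all $\gamma>\tau$.

The proof is in Appendix B.1. By (i), $\omega_0$ is the squared tangent of the largest angle from the row space of $\mathcal F(m)$ to $V$. Part (i) also gives $\omega_\tau\le\|K-K_V\|/\tau$, and hence the baseline estimate

$$\mathbb E\,\omega_\tau(V_r,m)\le\frac1\tau\sum_{j>r}\lambda_j .\tag{3}$$

There are two obstacles to removing the factor $1/\tau$. A weak row of $\mathcal F(m)$ barely affects $\overline{\mathcal H}$ but counts fully in $R_0$. Also, the tangent is unbounded, so rare parameters can dominate its mean.

### 2.2 Analytic Families

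We measure forward error by $\eta(V)=\|P^\perp\overline{\mathcal H}P^\perp\|$. It is at most the error $\mathbb E\|GP^\perp\|_{HS}^2$ used in [1].

**Theorem 2.2 (Forward accuracy implies inverse accuracy).** *Let $\mathcal F$ be real analytic near the box $M=[-1,1]^{r_m}$, and let $\mu$ be a probability measure on $M$ with density bounded away from zero. There are $c,C,N,\eta_0>0$ such that every $V$ with $\eta=\eta(V)\le\eta_0$ satisfies*

$$c\,\eta\ \le\ \sup_{m\in M}\omega_0(V,m)\ \le\ C\,\eta\,\log^N(1/\eta).\tag{4}$$

*The lower bound holds for every $V$. The upper bound is read as zero when $\eta=0$.*

The proof is in Appendix B.2. Among $r$-dimensional subspaces, $V_r$ minimizes $\eta$, with value $\lambda_{r+1}$. The goal-oriented basis is therefore optimal for worst-case inversion, up to the logarithmic factor in (4). Since $\lambda_{r+1}\le C\exp(-cr^{1/r_m})$, a basis of size $\mathcal O(\log^{r_m}(1/\varepsilon))$ gives relative error $\varepsilon$ for all $m$, $\gamma$ and $\mathbf d$ simultaneously.

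The theorem allows the rank of $\mathcal F(m)$ to drop, as it does when $m$ includes sensor positions and two sensors meet. The pseudoinverse is then unbounded and $R_0(m)$ is discontinuous, so perturbation bounds give nothing. The proof shows that the truncation error must vanish at these points to the same order as the operator.

### 2.3 Random Enrichment

We now assume no regularity in $m$. Let $\overline R_\tau=\mathbb ER_\tau$ have eigenvalues $\pi_1\ge\pi_2\ge\cdots$, and put

$$S_k=\sum_{j>k}\sqrt{\pi_j}.$$

Let $d_\tau\le d$ be the largest number, over $m$, of eigenvalues of $\mathcal H(m)$ that exceed $\tau$.

**Theorem 2.3 (Square-root rule).**

(a) *Suppose $S_0<\infty$. Let $V$ be spanned by the first $k$ eigenvectors of $\overline R_\tau$ and by $n\ge2d_\tau+1$ independent draws from $\mathcal N(0,\overline R_\tau^{1/2})$. Averaging over $m$ and the draws,*

$$\mathbb E\,\omega_\tau(V,m)\le C\,S_k\Big(\sqrt{\pi_{k+1}}+\frac{S_k}{n}\Big),$$

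*where $C$ is an absolute constant. In particular, $k=2n$ gives error at most $2CS_n^2/n$ with $3n$ vectors.*

(b) *Let $(\pi_j)$ be any positive nonincreasing sequence with sum one. There is a $C^\infty$ family on $[0,1]$, with $d=1$ and uniform $\mu$, for which $\overline R_0$ has these eigenvalues and*

$$\mathbb E\,\omega_0(V,m)\ge\frac{S_{2r}^2}{2r}\qquad\text{whenever }\dim V\le r .$$

The proof is in Appendix B.3. The bounds match up to constants in the error and in the dimension. For example, let $\pi_j\asymp j^{-\alpha}$. If $\alpha>2$, the rule attains order $r^{1-\alpha}$, the order of the tail $\sum_{j>r}\pi_j$. If $1<\alpha\le2$, every finite basis can have infinite error. Part (b) also shows that $C^\infty$ cannot replace analyticity in Theorem 2.2.

**Repairing a given basis.** The tail of $\overline R_\tau$ may be hard to estimate. The following version needs only a covariance that dominates the resolution operators.

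**Corollary 2.4.** *Let $V_0$ be any finite-dimensional subspace, and let $\Sigma\succeq0$ be trace class with $R_\tau(m)\preceq\Lambda(m)\Sigma$. Form $V$ by adding $n\ge2d_\tau+1$ independent draws from $\mathcal N(0,\Sigma)$ to $V_0$. For each $m$, averaging over the draws,*

$$\mathbb E\,\omega_\tau(V,m)\le C\,\big(1+\Lambda(m)\operatorname{tr}\Sigma\big)\,\sigma_\tau(V_0,m).$$

The random vectors thus replace the unbounded squared tangent by a weighted squared sine. The online formula of NEMO is unchanged.

## 3 Results

We next remove boundedness, and then finite dimensionality, from Theorem 2.2. Both relaxations occur in [1], which samples Gaussian crosswinds and develops approximation theory for infinitely many parameters.

### 3.1 Contaminant transport in an uncertain wind

Consider initial condition identification for

$$\partial_tu+m\cdot\nabla u-\kappa\Delta u=0\quad\text{in }\mathbb R^\ell\times(0,T),\qquad u(\cdot,0)=q\in L^2(\mathbb R^\ell),$$

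with a spatially constant wind $m\sim\mathcal N(0,v^2I)$. The observations are $u(x_i,T)$ at distinct points $x_1,\dots,x_d$. The data are $\mathbf d=\mathcal F(m)q^\dagger+\epsilon$, where $q^\dagger$ is any fixed source and $\epsilon\sim\mathcal N(0,\Gamma)$ is independent of $m$. Define the Péclet number

$$\mathrm{Pe}=v^2T/\kappa .$$

Here $K$ is invertible and independent of $m$, so $\mathbb E\|q^\star\|^2$ stays bounded as $\gamma\to0$. Any instability is caused by the basis.

A *snapshot basis* spans a nonzero subspace of $\sum_{j=1}^L\operatorname{range}\mathcal F(m_j)^*$ for some $m_1,\dots,m_L$. This includes sample-averaged Hessian bases, POD of inverse solutions and greedy selections of inverse solutions, however the samples are chosen.

**Theorem 3.1 (Péclet thresholds).**

(a) *If $\mathrm{Pe}>2$, every snapshot basis has $\mathbb E\omega_0=\infty$ and $\mathbb E\|q_V-q^\star\|^2\to\infty$ as $\gamma\to0$. If $\mathrm{Pe}<2$ and $d=1$, one snapshot gives $\mathbb E\omega_0<\infty$.*

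(b) *Let $\ell=d=1$ and $r\ge1$. Then $\mathbb E\omega_0(V_r,m)$ is finite for $\mathrm{Pe}<3$ and infinite for $\mathrm{Pe}>3$. In the second case, with $\beta=\sqrt{1+\mathrm{Pe}}$,*

$$\mathbb E\|q_{V_r}-q^\star\|^2=\gamma^{-\frac{\beta-2}{\beta-1}+o(1)}\qquad(\gamma\to0).$$

(c) *For any $\ell$, $d$ and $\mathrm{Pe}$, let $V_0$ have forward error $\varepsilon=\mathbb E\|GP_{V_0}^\perp\|_{HS}^2$. Add $2d+1$ independent Gaussian fields with covariance $(|x|^2-\Delta)^{-2\ell}$. The resulting subspace satisfies*

$$\mathbb E\,\omega_0(V,m)\le C\,\varepsilon\log^{2\ell}(e+1/\varepsilon),$$

*with $C$ independent of $V_0$.*

The proof is in Appendix C.1. In (b), the eigenvalues $\lambda_j$ decay geometrically, yet the blow-up exponent does not improve with $r$. Three random fields remove the blow-up.

The failure comes from strong winds, which carry the region seen by the sensors outside the region covered by the basis. The subspace solver then fits the data with very large coefficients. For scale, the crosswind variance, final time and diffusivity in [1] give $\mathrm{Pe}=300$. That example has a bounded domain and a basis built from prior samples, so Theorem 3.1 makes no claim about its computed results.

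### 3.2 Smooth maps of infinitely many parameters

Let $s>1$, let $(\psi_j)$ be an orthonormal basis of the parameter space, and let

$$m=\tfrac12\sum_{j\ge1}j^{-s}\xi_j\psi_j,\qquad \xi_j\text{ independent and uniform on }[-1,1].\tag{5}$$

Call $\mathcal F$ *smooth* if it is bounded and holomorphic on a complex neighborhood of the support of $\mu$. In this setting, [1] obtains dimension-independent network approximation rates.

**Theorem 3.2 (Sharp growth of the basis).**

(a) *If $a>1/(2s-1)$, every smooth family satisfies $\mathbb E\omega_\tau(V_r,m)\to0$ as $\tau\to0$, with $r=\lceil\tau^{-a}\rceil$.*

(b) *If $0<a<1/(2s-1)$, there are a smooth family with $d=1$ and a sequence $\tau_i\to0$ such that*

$$\mathbb E\,\omega_{\tau_i}(V,m)\ge i\qquad\text{whenever }\dim V\le\tau_i^{-a}.$$

*For this family, every finite basis has $\mathbb E\omega_0=\infty$.*

The proof is in Appendix C.2. Part (a) follows from (3) and known approximation rates. Part (b) shows that no basis construction improves its exponent over this class. For an analytic family on a finite-dimensional box, by contrast, the required dimension stays bounded as $\tau\to0$.

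### 3.3 Comparison with the existing state of the art

**Bounds for families.** The closest recent result is that of Zhang et al. [6]. Building on [5], they bound an expected posterior divergence for the same partially linear structure. With prior covariance $\gamma^{-1}I$, their source truncation term has the form of the right side of (3). We use a different loss, the error of the regularized solution. For this loss, Theorems 2.2 and 2.3 remove the dependence on $\gamma$, and Theorem 3.2 shows where that is impossible. We know of no earlier results of either kind for a basis shared across $m$.

**Instability of projection.** Seidman [7] showed that least-squares projection can diverge for a single ill-posed operator. In Theorem 3.1 the full problems are uniformly well posed, and the divergence comes from sharing the basis. Angle formulas like those in Proposition 2.1 are classical in sampling theory [8].

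**Origin of the techniques.** Atiyah [9] used resolution of singularities for division problems, and Watanabe [10] uses similar divisibility arguments in statistics. Our enrichment lemma adapts the block decomposition of Halko, Martinsson and Tropp [11]. Correlated Gaussian vectors and parameter-independent sketches appear in [12, 13], where the aim is forward approximation. The matrix square root is the optimal covariance in multi-task feature learning [14], and random features are known to regularize least squares [15]. A related summability dichotomy holds for random sections of ellipsoids [16].

## 4 Conclusions

For analytic families on a finite-dimensional box, one basis supports every choice of regularization, and forward accuracy suffices to find it. With unbounded parameters, the usual bases can fail at every rank while a few added random fields succeed. With infinitely many parameters, there may be no suitable finite basis.

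The results have several limitations. The constants in Theorem 2.2 depend on the singularities and conditioning of the family, and we give no effective estimate for them. Finiteness of $\omega_0$ requires $\dim V\ge\operatorname{rank}\mathcal F(m)$, so smaller bases should be assessed with $\tau>0$. We take (1) as the target, whereas a basis may also be chosen to encode a different prior. Finally, an approximation-error model [17] may suppress the large coefficients in Section 3.1, although it cannot reduce the objective gap (2).

Proposition 2.1(iv) suggests training NEMO with a loss weighted by $(K_V+\tau I)^{-1/2}$. Testing this loss together with random enrichment is left for future work.

## A Notation and quoted results

We write $A^+$ for the pseudoinverse and $\preceq$ for the order of quadratic forms. Constants $c,C$ may change from line to line. We use the following results.

**Resolution of singularities** (Hironaka, in the form stated in [9]). Let $h\not\equiv0$ be real analytic near a point. There are a neighborhood $O'$ of the point, an analytic manifold $\widetilde O$, and a proper analytic map $\varphi:\widetilde O\to O'$ that is an isomorphism over $\{h\ne0\}$. Each point of $\widetilde O$ is the center of coordinates in which $h\circ\varphi$ is a monomial times a nonvanishing analytic function.

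**Gaussian matrices** [11, Propositions 10.1 and A.3]. For a standard Gaussian matrix $\Omega$,
$$\mathbb E\|A\Omega B\|\le\|A\|\|B\|_F+\|A\|_F\|B\|.$$
If $\Omega$ is $n\times l$ with $2\le l\le n$, and $b=n-l+1$, then $\mathbb P(\|\Omega^+\|\ge t)\le(e\sqrt n/(bt))^b$.

**Polynomial approximation** [18, Section 3]. Let a Hilbert-space-valued map be bounded and holomorphic on a complex neighborhood of the support of (5). For $1/s<p<1$, its best $n$-term Legendre approximation has $L^2(\mu)$ error $\mathcal O(n^{1/2-1/p})$.

## B Analysis of the subspace error

### B.1 Proof of Proposition 2.1

(i) We have $J(q_V)=\gamma y^T(K_V+\gamma I)^{-1}y$, and likewise for $q^\star$ with $K$. The ratio in (2) is therefore at most $\omega$ for all $y$ exactly when
$$K-(1+\omega)K_V\preceq\omega\gamma I .$$
This holds for all $\gamma>\tau$ exactly when it holds at $\tau$, where it rearranges to $GP^\perp G^*\preceq\frac{\omega}{1+\omega}(K+\tau I)$. The least $c$ with $GP^\perp G^*\preceq c(K+\tau I)$ is $\|P^\perp G^*(K+\tau I)^+GP^\perp\|=\sigma_\tau$.

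(ii) Assume $\sigma_0<1$. Let $U$ be an isometry onto the range of $G^*$ and write $q^\star=Ub$. Then $B=U^*PU\succeq(1-\sigma_0)I$. The vector $q=PUB^{-1}b\in V$ satisfies $U^*q=b$. Hence $G(q-q^\star)=0$ and
$$\|q-q^\star\|^2=b^T(B^{-1}-I)b\le\omega_0\|q^\star\|^2 .$$
The claim follows from
$$\gamma\|q_V-q^\star\|^2\le J(q_V)-J(q^\star)\le J(q)-J(q^\star)=\gamma\|q-q^\star\|^2 .$$

(iii) Consider the $d$-dimensional subspaces $\{(G^*w,\sqrt\gamma w)\}$ and $\{(PG^*w,\sqrt\gamma w)\}$ of $\mathcal Q\oplus\mathbb R^d$. By the proof of (i), every unit vector of the first is within $\sqrt{\sigma_\tau}$ of the second. Their dimensions agree, so their projections differ by at most $\sqrt{\sigma_\tau}$ in norm. The compressions of these projections to $\mathcal Q$ are $I-\gamma(\mathcal H+\gamma I)^{-1}$ and $I-\gamma(P\mathcal HP+\gamma I)^{-1}$.

(iv) Put $W=(K_V+\gamma I)^{-1/2}$, $A=W[G\Phi,\sqrt\gamma I]$ and $B=W[G\Phi+E,\sqrt\gamma I]$. Then $AA^T=I$, $\|A-B\|\le\delta$ and $\|B^+\|\le2$. The first blocks of $A^+Wy$ and $B^+Wy$ are $\Phi^*q_V$ and $\mathbf q^\ddagger$. The identity
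$$B^+-A^+=B^+(A-B)A^T-(I-B^+B)(A-B)^T$$
gives $\|B^+-A^+\|\le3\delta$. Finally, $\gamma\|Wy\|^2=J(q_V)$. ∎

### B.2 Analytic families

The main step is a division estimate that holds uniformly across rank drops.

**Lemma B.1.** *Under the assumptions of Theorem 2.2, there are $C$ and $N_0$ such that*
$$\|R_0(m)q\|\le C\,\|G(\cdot)q\|_{C^{N_0}(M)}\qquad\text{for all }m\in M,\ q\in\mathcal Q .$$

*Proof.* Let $l$ be the maximal rank of $G$ on a connected open neighborhood $O$ of $M$ on which $G$ is analytic. We may assume $l\ge1$. Choose $l$ rows, forming $G_l$, such that $D=\det(G_lG_l^*)\not\equiv0$. Define the analytic function
$$a_q=(G_lq)^T\operatorname{adj}(G_lG_l^*)\,(G_lq).$$
On the dense set $\{D\ne0\}$, these rows span the range of $G^*$, so $a_q=D\,\|R_0q\|^2$. By continuity,
$$|a_q|\le D\,\|q\|^2\quad\text{on }O.\tag{6}$$

Apply resolution of singularities to $h=D\prod_i(1-m_i^2)$. By compactness of $M$ and properness, finitely many analytic maps $\varphi:[-1,1]^{r_m}\to O$ cover $M\cap\{h\ne0\}$. An analytic factor of a monomial is again a monomial times a unit. Taking the coordinate cubes small enough before rescaling, we may therefore assume that $D\circ\varphi$ and every $1-\varphi_i^2$ are monomials times functions that do not vanish on the cube. These maps do not depend on $q$.

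Fix one of them, with $D\circ\varphi\asymp|t^\alpha|$. Take $t$ with $m=\varphi(t)\in M$ and $h(m)\ne0$, and let
$$B_t=\{(u_1t_1,\dots,u_{r_m}t_{r_m}):0\le u_i\le1\}.$$
Each $1-\varphi_i^2$ is positive at $t$, so its monomial form makes it nonnegative on $B_t$. Thus $\varphi(B_t)\subset M$.

By (6), $\partial_i^j(a_q\circ\varphi)$ vanishes on $\{t_i=0\}$ for $j<\alpha_i$. Taylor's formula in each variable in turn, followed by the chain and product rules, gives
$$|a_q(m)|\le\frac{|t^\alpha|}{\alpha!}\sup_{B_t}|\partial^\alpha(a_q\circ\varphi)|\le C\,|t^\alpha|\,\|Gq\|^2_{C^{|\alpha|}(M)} .$$
Divide by $D(m)\asymp|t^\alpha|$, and let $N_0$ be the largest $|\alpha|$ among the maps. This proves the lemma where $h\ne0$.

The conclusion is equivalent to
$$|\langle G(m)^*w,q\rangle|\le C\,\|Gq\|_{C^{N_0}(M)}\|G(m)^*w\|\qquad\text{for all }w\in\mathbb R^d.$$
Both sides are continuous in $m$, so it extends to all of $M$. ∎

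*Proof of Theorem 2.2.* Since $\mathcal H\preceq\|G\|^2R_0$, we have $\eta\le\sup_M\|G\|^2\sup_M\sigma_0$. This gives the lower bound.

For the upper bound, let $q\perp V$ be a unit vector, so that $\mathbb E\|Gq\|^2\le\eta$. Expand $Gq=\sum_\nu g_\nu L_\nu$ in orthonormal tensor Legendre polynomials. The lower bound on the density and the holomorphic extension of $G$ to a polyellipse give
$$\|g_\nu\|\le C\min\{\sqrt\eta,\ e^{-c|\nu|}\},$$
uniformly in $q$. Markov's inequality for polynomials gives $\|L_\nu\|_{C^{N_0}(M)}\le C(1+|\nu|)^{2N_0+r_m/2}$. Splitting the series at $|\nu|=c^{-1}\log(1/\eta)$ yields
$$\|Gq\|_{C^{N_0}(M)}\le C\sqrt\eta\,\log^{2N_0+3r_m/2}(1/\eta).$$
By Lemma B.1, $\sigma_0(V,m)\le C\eta\log^N(1/\eta)$ with $N=4N_0+3r_m$. For small $\eta$ this is at most $\frac12$, and then $\omega_0\le2\sigma_0$. ∎

The eigenvalue decay quoted after the theorem follows by truncating the Legendre series of $G$ at degree $n$. The retained coefficients have at most $d(n+1)^{r_m}$ rows in total, and the remainder is $\mathcal O(e^{-cn})$.

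### B.3 Random enrichment

**Lemma B.2.** *Fix $m$. Let $\Sigma\succeq0$ be trace class, with $\langle q,R_\tau q\rangle\le\Lambda\langle q,\Sigma q\rangle$ for all $q\perp V_0$. Let $V=V_0+\operatorname{span}(z_1,\dots,z_n)$, with independent $z_i\sim\mathcal N(0,\Sigma)$ and $n\ge2d_\tau+1$. Then*
$$\mathbb E\,\omega_\tau(V,m)\le C\Lambda\Big(\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{n}\Big).$$

*Proof.* Let $\mathcal Q_1$ be the span of the eigenvectors of $\mathcal H$ with eigenvalue above $\tau$. For $q\in\mathcal Q$, let $q_2$ be its component orthogonal to $\mathcal Q_1$. Since $R_\tau\preceq\frac12I$ on $\mathcal Q_1^\perp$,
$$\|q_2\|^2\le2\langle q,(I-R_\tau)q\rangle .\tag{7}$$

Let $u_1,\dots,u_l$ be an orthonormal basis of $\Sigma^{1/2}\mathcal Q_1$, so $l\le d_\tau$, and let $\Pi$ project onto this space. We may represent the draws as
$$z_i=\sum_{j\le l}\Omega_{ij}\Sigma^{1/2}u_j+\zeta_i ,$$
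where $\Omega$ is standard Gaussian. The $\zeta_i$ are independent of $\Omega$ and of each other, with covariance $\Sigma'=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}\preceq\Sigma$. Because $\Sigma'$ vanishes on $\mathcal Q_1$, almost surely $\zeta_i\perp\mathcal Q_1$. Define $Zq=(\langle\zeta_i,q\rangle)_{i\le n}$.

Let $q\perp V$ and put $x_j=\langle u_j,\Sigma^{1/2}q\rangle$. Orthogonality to the draws says $\Omega x+Zq_2=0$. Since $\Omega$ has full column rank,
$$\langle q,\Sigma q\rangle=\|x\|^2+\langle q_2,\Sigma'q_2\rangle\le\big(\|\Omega^+\|^2\|Z\|^2+\|\Sigma\|\big)\|q_2\|^2 .$$
Combining this with the hypothesis, (7) and Proposition 2.1(i) gives
$$\omega_\tau(V,m)\le2\Lambda\big(\|\Omega^+\|^2\|Z\|^2+\|\Sigma\|\big).$$

The first Gaussian estimate in Appendix A, applied to finite-rank truncations, gives $\mathbb E\|Z\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{n\|\Sigma\|}$. The Gaussian Poincaré inequality bounds the variance of $\|Z\|$ by $\|\Sigma\|$. Hence $\mathbb E\|Z\|^2\le2\operatorname{tr}\Sigma+3n\|\Sigma\|$.

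If $l=0$, the term containing $\Omega$ is absent. If $l=1$, then $\mathbb E\|\Omega^+\|^2=1/(n-2)\le3/n$. If $l\ge2$, then $n-l+1\ge\max\{4,n/2\}$, and integrating the tail bound gives $\mathbb E\|\Omega^+\|^2\le8e^2/n$. Independence of $\Omega$ and $Z$ completes the proof. ∎

*Proof of Theorem 2.3.* (a) Let $\phi_j$ be the eigenvectors of $\overline R_\tau$ with $\pi_j>0$, and let the first $k$ span $V_0$. Removing the components of the draws in $V_0$ does not change $V$. We may thus use the covariance $\Sigma=\sum_{j>k}\sqrt{\pi_j}\,\phi_j\otimes\phi_j$.

Almost surely $R_\tau(m)$ vanishes on $\ker\overline R_\tau$. For $q\perp V_0$, the triangle and Cauchy–Schwarz inequalities then give
$$\|R_\tau^{1/2}q\|^2\le\Lambda(m)\langle q,\Sigma q\rangle,\qquad\Lambda(m)=\sum_{j>k}\frac{\langle\phi_j,R_\tau(m)\phi_j\rangle}{\sqrt{\pi_j}} .$$
Apply Lemma B.2, using $\mathbb E\Lambda=\operatorname{tr}\Sigma=S_k$. For the last assertion, use $\sqrt{\pi_{2n+1}}\le S_n/n$.

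(b) Partition $[0,1)$ into consecutive intervals $I_j$ of length $\pi_j$. Choose smooth functions $\chi_j$, positive in the interior of $I_j$ and zero elsewhere, with $\|\chi_j\|_{C^j}\le2^{-j}$. On $\mathcal Q=\ell^2$, the family $\mathcal F(m)q=\sum_j\chi_j(m)q_j$ is $C^\infty$, and $R_0=e_j\otimes e_j$ in the interior of $I_j$.

Put $p_j=\|Pe_j\|^2$. Since $\sum_jp_j\le r$, the set $B=\{j:p_j>\frac12\}$ has fewer than $2r$ elements. By Cauchy–Schwarz,
$$\mathbb E\omega_0=\sum_j\pi_j\Big(\frac1{p_j}-1\Big)\ge\frac12\sum_{j\notin B}\frac{\pi_j}{p_j}\ge\frac1{2r}\Big(\sum_{j\notin B}\sqrt{\pi_j}\Big)^2\ge\frac{S_{2r}^2}{2r}.\qquad∎$$

*Proof of Corollary 2.4.* If $\sigma_\tau(V_0,m)\le\frac12$, then $\omega_\tau(V,m)\le\omega_\tau(V_0,m)\le2\sigma_\tau(V_0,m)$. Otherwise apply Lemma B.2 and use $1<2\sigma_\tau(V_0,m)$. ∎

## C Analysis of the examples

### C.1 Proof of Theorem 3.1

Let $g_t(x)=(4\pi\kappa t)^{-\ell/2}e^{-|x|^2/(4\kappa t)}$. The rows of $\mathcal F(m)$ are $f_{i,m}(x)=g_T(x_i-mT-x)$, and
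$$\langle f_{i,m},f_{j,m'}\rangle=g_{2T}\big(x_i-x_j-T(m-m')\big).\tag{8}$$
Thus $K$ is constant and positive definite. Also $I\preceq\mathbb E[yy^T\mid m]\preceq CI$. It follows that $\mathbb E\|q^\star\|^2\le C$ and
$$\mathbb E\|q_V\|^2\asymp\mathbb E\operatorname{tr}\big[K_V(K_V+\gamma I)^{-2}\big].\tag{9}$$

(a) For a snapshot basis, (8) gives
$$\|K_V(m)\|\le C\exp\Big(-\frac{\mathrm{Pe}\,|m|^2}{4v^2}+C|m|\Big).$$
Hence $\mathbb E\|K_V\|^{-1}=\infty$ when $\mathrm{Pe}>2$. Since $1+\omega_0\ge\|K\|/\|K_V\|$, we obtain $\mathbb E\omega_0=\infty$.

For nonzero $\phi\in V$, the function $g_T*\phi$ is analytic and not identically zero, so $K_V\ne0$ almost surely. As $\gamma\downarrow0$, the trace in (9) increases to $\operatorname{tr}K_V^+\ge\|K_V\|^{-1}$. Monotone convergence proves the divergence.

For $d=1$ and the single snapshot at $m=0$, we have $1+\omega_0=\exp(\mathrm{Pe}\,|m|^2/(4v^2))$. This is integrable when $\mathrm{Pe}<2$.

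(b) Put $\xi=m/v$ and normalize the row to a unit vector $f_\xi$. Let $\rho=(\beta-1)/(\beta+1)$ and
$$h_j(\xi)=\beta^{1/4}e^{-(\beta-1)\xi^2/4}\,\mathrm{He}_j(\sqrt\beta\,\xi)/\sqrt{j!},$$
where $\mathrm{He}_j$ are the probabilists' Hermite polynomials. The $h_j$ are orthonormal for the standard Gaussian measure. By (8) and Mehler's formula,
$$\langle f_\xi,f_{\xi'}\rangle=e^{-\mathrm{Pe}\,(\xi-\xi')^2/8}=\sum_{j\ge0}(1-\rho)\rho^jh_j(\xi)h_j(\xi').$$
This gives the singular value decomposition of $q\mapsto\langle f_\xi,q\rangle$. For $V=V_r$ it follows that
$$p(\xi):=\|Pf_\xi\|^2=\sum_{j<r}(1-\rho)\rho^jh_j(\xi)^2=e^{-(\beta-1)\xi^2/2}\,Q(\xi),$$
where $Q$ is a polynomial bounded below by a positive constant. Since $\omega_0=1/p-1$, its mean is finite for $\beta<2$ and infinite for $\beta>2$.

Let $\beta>2$. After rescaling $\gamma$ by a constant, (9) is comparable to $\mathbb E[p/(p+\gamma)^2]$. For $0<\theta<1/(\beta-1)$, this is at most $\gamma^{\theta-1}\mathbb Ep^{-\theta}$, and $\mathbb Ep^{-\theta}<\infty$.

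It is also at least $\frac{2}{9\gamma}\mathbb P(\gamma\le p\le2\gamma)$. As $(\log p)'\sim-(\beta-1)\xi$, this event contains an interval of length $\asymp1/\xi_\gamma$ at a point $\xi_\gamma$ with $\xi_\gamma^2\sim2\log(1/\gamma)/(\beta-1)$. That interval has probability $\gamma^{1/(\beta-1)+o(1)}$. The two bounds give the exponent, since $\mathbb E\|q^\star\|^2$ is bounded.

(c) The operator $\Sigma=(|x|^2-\Delta)^{-2\ell}$ has eigenvalues $(2|\nu|+\ell)^{-2\ell}$ for $\nu\in\mathbb N_0^\ell$, so it is trace class. We have $\|\Sigma^{-1/2}f_{i,m}\|\le C(1+|m|)^{2\ell}$ and $R_0=G^*K^{-1}G$. Therefore
$$R_0(m)\preceq C(1+|m|)^{4\ell}\,\Sigma,\qquad \mathbb E\sigma_0(V_0,m)\le C\varepsilon .$$
Using Corollary 2.4 and $\sigma_0\le1$, for any $t>0$,
$$\mathbb E\omega_0\le C(1+t)^{4\ell}\varepsilon+C\,\mathbb E\big[(1+|m|)^{4\ell}\mathbf 1_{|m|>t}\big].$$
Take $t$ to be a large multiple of $\sqrt{\log(e+1/\varepsilon)}$. ∎

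### C.2 Proof of Theorem 3.2

(a) The coefficients of an $n$-term Legendre approximation of $G$ have at most $dn$ rows in total. By Appendix A, $\sum_{j>dn}\lambda_j\le Cn^{1-2/p}$ for every $p\in(1/s,1)$. Choose $p$ with $a(2/p-1)>1$ and apply (3).

(b) Choose $\delta\in(0,1)$ with $a\le(1-\delta)/(2s-1+\delta)$, and an integer $L\ge2s/\delta$. Put $N_i=2^iL$, so that $\sum_{i\ge1}1/N_i=1/L$. For integers $n_i$ to be chosen below, set
$$\tau_i=n_i^{-(2s-1+\delta)},\qquad\text{subject to}\quad n_1\ge2,\quad n_{i+1}\ge\max\{2n_i,1/\tau_i\}.$$
Write $m_j=\langle m,\psi_j\rangle$, and take $\mathcal Q=\ell^2$ and $\Gamma=1$. Define $\mathcal F(m)q=\langle f(m),q\rangle$, where
$$f(m)=\sum_{i\ge1}m_i^{N_i}u_i(m),\qquad u_i(m)=\sum_{n_i<j\le2n_i}m_je_j .$$
Each coordinate of $f$ is a polynomial, and $\|f(m)\|\le\|m\|$ on the open complex unit ball. This ball contains the support of (5), so $\mathcal F$ is smooth.

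Fix $i$, write $n=n_i$ and $\tau=\tau_i$, and let $\dim V\le\tau^{-a}\le n^{1-\delta}$. Consider the event
$$A=\big\{|m_l|^{N_l}\le\sqrt\tau\text{ for all }l<i\big\}\cap\big\{|\xi_i|\ge\tfrac12\big\}.$$
Since $|m_l|\le|\xi_l|$ and $\tau\ge n^{-2s}$,
$$\mathbb P(A)\ge\tfrac12\tau^{1/(2L)}\ge\tfrac12n^{-\delta/2}.$$
On $A$, the blocks of $f$ before the $i$th have total squared norm at most $\tau$. The later blocks always have total squared norm at most $\sum_{j>n_{i+1}}j^{-2s}\le\tau$.

The vector $u_i$ is independent of $A$, because $n_i\ge i$. Its coordinates are centered and independent, so
$$\mathbb E\|Pu_i\|^2\le\tfrac1{12}\,n^{-2s}\dim V\le\tfrac1{12}\,\tau .$$
With probability at least $\frac12$, at least half of the $\xi_j$ in this block have modulus at least $\frac12$. Together with Markov's inequality, this shows that with probability at least $\frac5{12}$,
$$\|Pu_i\|^2\le\tau\qquad\text{and}\qquad\|u_i\|^2\ge2^{-2s-5}n^{\delta}\tau .$$

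On the intersection of this event with $A$, we have $\|Pf\|\le3\sqrt\tau$ and $\|f\|\ge(i^{-s}/4)^{N_i}\|u_i\|$. By Proposition 2.1(i),
$$1+\mathbb E\omega_\tau=\mathbb E\,\frac{\|f\|^2+\tau}{\|Pf\|^2+\tau}\ge c_i\,n^{\delta/2},$$
where $c_i>0$ depends only on $i$, $s$ and $L$. Choose the $n_i$ successively so that $c_in_i^{\delta/2}\ge i+1$. This proves the displayed bound. The last assertion follows from $\omega_0\ge\omega_{\tau_i}$ and $\tau_i^{-a}\to\infty$. ∎
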